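\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\newcommand{\Hom}{\mathsf{hom}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the exact learnability of partition functions:\\ The non-rigid case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
N. Labai and J.A. Makowsky studied how to learn a partition function $\Hom(-,H)$ from value and equivalence queries when the weighted graph $H$ is rigid, and left the non-rigid case open. We show that for nonnegative rational weights neither rigidity nor equivalence queries are needed: every such $H$ can be recovered from value queries in deterministic polynomial time. Negative edge weights are allowed too, provided no two nonzero edge weights sum to zero. For unweighted graphs this refutes a conjecture of Y. Chen, J. Flum, M. Liu and Z. Xun. The main ingredient is a version of the Bulatov--Grohe hardness theorem whose reduction is polynomial also in the size of $H$. For nonnegative real weights we give a randomized learner, again without equivalence queries, which takes expected polynomial time whenever the automorphism groups of the components of $H$ have bases of bounded size.
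\end{abstract}

\section{Introduction}

A \emph{graph parameter} assigns a number to each isomorphism class of finite graphs. Labai and Makowsky, \cite{LM}, raised the question of which graph parameters can be learned efficiently, and treated the partition functions of weighted graphs without proper automorphisms. This leaves out even the number of proper $3$-colorings. In this paper we allow arbitrary automorphism groups.

\subsection{Exact learning}
The model of \cite{LM} derives from that of D. Angluin, \cite{Ang}. A teacher holds a target $f$. A \emph{value query} names a graph $G$ and is answered by $f(G)$. An \emph{equivalence query} names a hypothesis and is answered by a confirmation or a counterexample. The learner has to find $f$ within time polynomial in the size of $f$ and of the counterexamples. Our learners use value queries only, so their running time depends on the target alone. All query graphs are written out in full.

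\subsection{Partition functions and their symmetries}
A \emph{weighted graph} $H=H(\alpha,\beta)$ has a set $V$ of $q$ vertices, vertex weights $\alpha:V\to\bR_{>0}$, and a symmetric matrix $\beta\in\bR^{V\times V}$ of edge weights. Vertex weights are positive throughout, as in \cite{FLS,Lov}. The \emph{partition function} of $H$ is
\[
\Hom(G,H)=\sum_{\phi:V(G)\to V}\ \prod_{i\in V(G)}\alpha(\phi_i)\prod_{ij\in E(G)}\beta(\phi_i,\phi_j).
\]
Walks and components of $H$ refer to the edges and loops of nonzero weight. Vertices with equal rows in $\beta$ are \emph{twins}. Merging twins and adding their vertex weights preserves $\Hom(-,H)$, so targets are taken to be twin-free.

We say $H$ has \emph{no opposite weights} if there is no $c\neq0$ such that both $c$ and $-c$ are entries of $\beta$. This holds in particular if $\beta\geq0$. We write $|H|$ for $H$ with each edge weight replaced by its absolute value. If $H$ has no opposite weights, then $H$ and $|H|$ have the same twins and the same automorphisms.

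A \emph{base} of a component is a tuple of its vertices which no proper automorphism of the component fixes pointwise. The \emph{base size} of $H$ is the least $b\geq1$ such that every component has a base of length $b$. Rigid graphs have base size $1$, cycles have base size $2$, and $K_q$ has base size $q-1$ for $q\geq2$.

\subsection{Representing a hypothesis}
A hypothesis is a weighted graph. We consider the two settings of \cite{LM}.
\begin{enumerate}[(i)]
\item For rational weights we use the Turing model. We write $\|H\|$ for the bit length of $(\alpha,\beta)$.
\item For real weights we use the unit cost Blum--Shub--Smale model, with random bits and with an instruction which returns the roots of a real-rooted polynomial.
\end{enumerate}
Some form of root extraction is unavoidable in (ii), even for rigid targets. For a prime $r$, take two non-adjacent vertices of weight $1$ with loops of weights $r\pm\sqrt r$. All values of this partition function are integers. A machine with field operations only would stay in the field generated by its finitely many constants, and this field contains $\sqrt r$ for only finitely many $r$.

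\subsection{Main results}

\begin{theorem}\label{th:main}
Let $f=\Hom(-,H)$, where $H$ is twin-free, has rational weights, and has no opposite weights. A deterministic learner, with no further information on $H$, finds $H$ up to isomorphism from value queries in time polynomial in $\|H\|$. If $\beta\geq0$, all queries are simple graphs.
\end{theorem}

\begin{theorem}\label{th:real}
Let $f=\Hom(-,H)$, where $H$ has real weights, and $|H|$ is twin-free and known to have base size at most $b$. In setting (ii), a learner which never errs finds $H$ up to isomorphism from value queries in expected time $(q+1)^{O(b)}$.
\end{theorem}

Chen, Flum, Liu and Xun, \cite{CFLX}, showed that three adaptive homomorphism counts determine an unweighted graph, by an algorithm of superpolynomial running time. They conjectured, \cite[Section 1]{CFLX}, that reconstruction in polynomial time is impossible, whatever the number of queries. When the twins of an unweighted graph are merged, the vertex weights record the sizes of the twin classes. So Theorem \ref{th:main} refutes the conjecture:

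\begin{cor}
Every simple graph $H$ can be reconstructed up to isomorphism in deterministic polynomial time from an oracle for $\Hom(-,H)$ on simple graphs.
\end{cor}

\begin{remark}
The main theorem of \cite{LM} is stated for rigid targets with real weights, and uses equivalence queries. For targets without opposite weights, the case $b=1$ of Theorem \ref{th:real} already dispenses with these queries. We do not cover targets which are rigid or twin-free only because of their signs.

Our proofs do not rely on \cite{LM}. In fact, the claim in \cite[Section 4.2]{LM} that every counterexample yields a new independent row of the connection matrix fails as stated. If the target is an asymmetric tree and the learner starts from $K_1$, the first hypothesis is a looped vertex with positive weights. The triangle is then a counterexample, and its row is zero.
\end{remark}

It was known that small graphs carry enough information. Lov\'asz, \cite[Theorem 5.33]{Lov}, showed that the densities of all graphs with $O(q^8)$ vertices determine a normalized target. Grzesik, Kr\'al' and Pikhurko, \cite{GKP}, lowered this to $4q^2-q$. These are exponentially many graphs. Gunderson, Bravo-Hermsdorff and Orbanz, \cite{GBO}, recover the target explicitly when its vertices have distinct weighted degrees.

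The learner for Theorem \ref{th:main} is outlined as Algorithm \ref{alg:full}. Either $H$ has a very simple structure and can be read off directly, or the teacher can be made to solve arbitrary $\#\mathsf P$ problems. In the second case the learner uses this power to design polynomially many tests which tell all candidates apart, and then to search for a candidate which passes them.

\begin{algorithm}
\caption{Learning algorithm for nonnegative rational weights}\label{alg:full}
\begin{algorithmic}[1]
\State \textsf{find weights}
\If{$H$ is flat} \State \Return \textsf{read components} \EndIf
\State \textsf{find anchor}
\State \textsf{choose primes} \Comment{From here on the teacher serves as a $\#\mathsf P$ oracle}
\State \textsf{select tests}, and evaluate them on the target
\State \Return \textsf{generate hypothesis}
\end{algorithmic}
\end{algorithm}

The two cases are those of the dichotomy of Bulatov and Grohe, \cite{BG}; see also \cite{DG,GCD}. We cannot use that theorem as it stands, since it treats $H$ as fixed. Its reductions interpolate over all possible products of edge weights, and there may be exponentially many such products when $q$ grows. We interpolate only over their residues modulo a small prime, using modulus-amplifying polynomials as in \cite{Toda,BT}. The idea of narrowing down candidates with the help of a complexity-theoretic oracle appears in \cite{BCGKT}.

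\paragraph*{Organization}
Section \ref{sec:pre} collects the background. Section \ref{sec:alg} describes the steps of the algorithm, and Section \ref{sec:valid} proves Theorems \ref{th:main} and \ref{th:real}. Open problems are in Section \ref{sec:conc}. Appendix \ref{app} contains the proofs of the lemmas of Sections \ref{sec:pre} and \ref{sec:alg}.

\section{Preliminaries}\label{sec:pre}

Let $f=\Hom(-,H)$ with $H$ twin-free. We write $[k]=\{1,\dots,k\}$, and $\alpha(\phi)=\prod_i\alpha(\phi_i)$ for $\phi\in V^k$. The \emph{mass} of a subset of $V^k$ is the sum of $\alpha(\phi)$ over it. For a prime $r$, $\bZ_{(r)}$ is the ring of rationals with denominator prime to $r$, and its units are called \emph{$r$-units}.

\subsection{Quantum graphs}
A $k$-labeled graph $F$ has $k$ distinct vertices labeled $1,\dots,k$. It defines a function on $V^k$: to get $F(\phi)$, restrict the sum for $\Hom(F,H)$ to the maps extending $\phi$, and omit the weights of the labeled vertices. A \emph{quantum graph} is a linear combination of $k$-labeled graphs. A function $h$ on $V^k$ is \emph{available} if the learner holds a quantum graph defining it. The \emph{size} of $h$ is the size of that quantum graph. Value queries then give
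\[
f(h)=\sum_{\phi\in V^k}\alpha(\phi)h(\phi).
\]
Gluing along labels multiplies functions. Erasing a label sums out a variable with weight $\alpha$. Available functions are invariant under the automorphisms of $H$.

Except where we explicitly double edges, our labeled graphs are simple and their labeled vertices are pairwise non-adjacent. Gluing and erasing labels preserve this.

The next lemma is an effective form of the idempotent bases of \cite{FLS}, which are also the starting point of \cite{LM}.

\begin{lemma}\label{lem:idem}
Let $h=(h_1,\dots,h_s)$ be available functions on $V^k$ of total size $\sigma$. In time polynomial in $q^k$ and $\sigma$, and without knowing $q$, the learner can list the values of $h$, make the indicators of its level sets available, and find their masses.
\end{lemma}

In particular, any explicitly given function of $h$ becomes available.

\subsection{Walk matrices}
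Let $D=\operatorname{diag}(\alpha)$ and $W_n=\beta(D\beta)^{n-1}$. For $n\geq3$, the functions $W_n(x,y)$ and $W_n(x,x)$ are available through a path and a cycle with $n$ edges. Put
\[
I=\{2q+2,\dots,4q+1\},\qquad W=W_{2q+2}.
\]

\begin{lemma}\label{lem:walk}
\begin{enumerate}[(i)]
\item $\ker W_n=\ker\beta$, and $W_n$ is positive semidefinite for even $n$.
\item For every $n\geq1$, $\beta$ is a linear combination of $W_n,\dots,W_{n+q-1}$. For two weighted graphs on $q$ vertices, the same coefficients express $\beta$ by $(W_n)_{n\in I}$ and $\beta'$ by $(W'_n)_{n\in I}$.
\item If $\beta\geq0$ and $n\in I$, then $W_n(x,y)>0$ if and only if $x$ and $y$ are joined by a walk whose length is positive and has the parity of $n$.
\end{enumerate}
\end{lemma}

Let $\beta\geq0$. For $W(x,y)>0$ define
\[
\rho(x,y)=\frac{W(x,y)^2}{W(x,x)W(y,y)}.
\]
By (i) and Cauchy--Schwarz, $0<\rho(x,y)\leq1$. Equality holds exactly when rows $x$ and $y$ of $\beta$ are proportional. These rows are then proportional, with the same factor, in every $W_n$. We call $H$ \emph{flat} if $\rho$ takes no value other than $1$. A component is \emph{trivial} if it is a single vertex without a loop.

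\subsection{Results from number theory and complexity}

\begin{theorem}[Fouvry, \cite{Fou}; see also \cite{AKS}]\label{th:fouvry}
There is $c>0$ such that, for all large $x$, there are at least $cx/\log x$ primes $p\leq x$ for which $p-1$ has a prime factor greater than $p^{2/3}$.
\end{theorem}

We use three further standard facts. Counting the satisfying assignments of a 3-CNF formula is $\#\mathsf P$-complete, \cite{Val}. The class $\mathsf{GapP}$ of differences of $\#\mathsf P$ functions contains the polynomial time integer functions, and is closed under uniform sums of exponential length and uniform products of polynomial length, \cite{FFK}. A nonzero polynomial of degree at most $d$ over $\bF_\ell$ vanishes at a uniformly random point with probability at most $d/\ell$, \cite{Sch}.

\section{The learning algorithm in detail}\label{sec:alg}

Unless stated otherwise, from here until Section \ref{sec:complexity} the target has nonnegative rational weights.

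\paragraph*{Finding the weights}
Let $\cA$ and $\cB$ be the sets of values of $\alpha$ and $\beta$. Let $\cW$ be the set of nonzero entries of the matrices $W_n$, $n\in I$.

\begin{lemma}\label{lem:weights}
For every twin-free target, in either setting and with any signs in $\beta$, the learner can in polynomial time make $\alpha$, $\beta$ and the indicator of $x=y$ available, and find $q,\cA,\cB,\cW$. If $\beta\geq0$, it can also make the indicator of ``$x$ and $y$ lie in the same component'' available, and list the values of $\rho$.
\end{lemma}

\paragraph*{Reading off components}
Let $h=(h_1,\dots,h_s)$ be available on $V^{b+1}$. For $v\in V^b$, let $C(v)$ be the component of $v_1$. We call $v$ \emph{resolving} if $x\mapsto h(v,x)$ is injective on $C(v)$.

\begin{lemma}\label{lem:read}
Let the target be any twin-free weighted graph whose same-component indicator is available. The learner can decide whether every component is $C(v)$ for a resolving $v$, and if so, find $H$. The time is polynomial in $q^b$ and in the sizes of $H$ and of the given functions.
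\end{lemma}

This settles flat targets. Take $b=1$ and $h=(W_{2q+2},W_{2q+3})$. Suppose $x\neq y$ in $C(v)$ have $h(v,x)=h(v,y)$. By Lemma \ref{lem:walk}(iii), $W_n(v,x)=W_n(v,y)>0$ for one of the two values of $n$. Hence $x$ and $y$ are joined by an even walk, and $\rho(x,y)=1$. Their rows are proportional with factor $W_n(v,x)/W_n(v,y)=1$, so they are twins, a contradiction. Thus every $v$ is resolving.

\paragraph*{Finding an anchor}
Now let $H$ be not flat, and let $\rho_*$ be the largest value of $\rho$ below $1$. Let $\cW_2$ be the set of products of two elements of $\cW$, and put $J=|\cW_2|\geq|\cW|$. For $m\in[J]^3$ and a pair $(v,v')$, put
\[
u_m(z)=W(v,z)^{m_1}W(v',z)^{m_2}W(z,z)^{m_3},\qquad U_m=\sum_z\alpha(z)u_m(z).
\]
The learner applies Lemma \ref{lem:idem} to $W(v,v)$, $W(v,v')$, $W(v',v')$ and all $U_m$, as functions of $(v,v')$. It picks a level set $\cO\subseteq V^2$ on which $\rho=\rho_*$. We call $\cO$ the \emph{anchor}. On $\cO$ all these functions are known positive constants.

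By interpolation, the learner finds the polynomial $\sum_{m\in[J]^3}\gamma_mX_1^{m_1}X_2^{m_2}X_3^{m_3}$ which equals $1$ at
\[
s_*=\bigl(W(v,v)W(v,v'),\ W(v,v')W(v',v'),\ W(v,v)W(v',v')\bigr)
\]
and $0$ elsewhere on $\cW_2^3$. It sets $c_m=\gamma_mU_m^2/\sum_{m'}\gamma_{m'}U_{m'}^2$. The proof of Lemma \ref{lem:anchor} shows that the denominator is positive.

\paragraph*{Choosing the primes}
Put $d=2q^5|\cW|$ and $\cS=\cW\cup\{1,\rho_*\}$. Let $\cN$ consist of the elements of $\cA\cup\cW$, the differences of distinct elements of $\cA$, the $U_m$, and the nonzero $c_m$.

\begin{lemma}\label{lem:primes}
In polynomial time the learner finds primes $p$ and $\ell>2d$, both at most polynomial in $\|H\|$, and a homomorphism $\ind:\bF_p^\times\to(\bF_\ell,+)$ with the following properties. The elements of $\cN$ are $\ell$-units. The elements of $\cS$ are $p$-units, and $\ind$, applied to their residues, is injective on $\cS$.
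\end{lemma}

Since $\ind\rho_*\neq\ind1=0$, we rescale $\ind$ so that $\ind\rho_*=1$.

\paragraph*{Selecting tests and generating a hypothesis}
A \emph{candidate} is a twin-free weighted graph $H'$ on $[q]$ with vertex weights in $\cA$ summing to $f(K_1)$, edge weights in $\cB$, and all nonzero entries of $W'_n$, $n\in I$, in $\cW$. Candidates are encoded by strings of a fixed polynomial length $n_0$, and can be recognized in polynomial time. One of them is isomorphic to $H$.

A \emph{frame} on $[k]$ is a set $\cE$ of triples $(i,j,n)$, with $1\leq i\leq j\leq k$ and $n\in I$, of one of two kinds. The \emph{full} frame contains all triples. The \emph{split} frame with parameter $k_0\leq k$ contains those triples for which $n$ has the parity of the number of entries of $(i,j)$ that are at most $k_0$.

A tuple $\phi\in V(H')^k$ has \emph{pattern} $\tau\in\cW^{\cE}$ if $W'_n(\phi_i,\phi_j)=\tau_{ijn}$ for all $(i,j,n)\in\cE$. A tuple which has a pattern lies in one nontrivial component. Let $w_{H'}(\cE,\tau)$ be the mass of the tuples with pattern $\tau$. We define a polynomial over $\bF_\ell$ by
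\[
T_{H',\cE}(X)=\sum_{\tau\in\cW^{\cE}}w_{H'}(\cE,\tau)\Bigl(1+\sum_{e\in\cE}X_e\ind\tau_e\Bigr)^d .
\]
A \emph{test} consists of a point of $\bF_\ell^{\cE}$ for each of the $O(q^4)$ frames with $k\leq q^2$. Its \emph{outcome} on $H'$ is the list of values of the polynomials $T_{H',\cE}$ at these points.

The learner selects $2n_0+1$ tests which separate all non-isomorphic candidates, finds their outcomes on $H$, and returns a candidate with the same outcomes. The next section shows how.

\section{Validity and complexity}\label{sec:valid}

For targets which are not flat, the proof rests on three statements. The first gives access to the tests. Unlike Lemma \ref{lem:idem}, it has no factor $q^k$ in its running time.

\begin{theorem}\label{th:index}
Let $h\geq0$ be available on $V^k$, and let $Y(\phi)$ be a product of factors $W_n(\phi_i,\phi_j)$ with $n\in I$. For each $c\in\bF_\ell$, the learner can compute
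\[
\sum_{\phi:\ Y(\phi)\neq0,\ \ind Y(\phi)=c}\alpha(\phi)h(\phi)
\]
in time polynomial in $\|H\|$ and the sizes of $h$ and $Y$.
\end{theorem}

The second is the uniform hardness theorem.

\begin{theorem}\label{th:count}
If $H$ is not flat, the learner can count the satisfying assignments of a 3-CNF formula in time polynomial in $\|H\|$ and the length of the formula.
\end{theorem}

The third says that the tests are informative.

\begin{theorem}\label{th:tests}
A uniformly random test has different outcomes on two given non-isomorphic candidates with probability at least $1/2$.
\end{theorem}

\subsection{From moments to residues -- proof of Theorem \ref{th:index}}

For a prime $r$ and $N\geq1$, let
\[
A_N(X)=\sum_{j=N}^{2N-1}\binom{2N-1}{j}X^j(1-X)^{2N-1-j},\qquad Q_{r,N}(X)=A_N(1-X^{r-1}).
\]
In $\bZ[X]$, $X^N$ divides $A_N$ and $(1-X)^N$ divides $1-A_N$. So if $R$ is a commutative ring with $R/\pi R=\bF_r$, Fermat's little theorem gives, for $z\in R$,
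\begin{equation}\label{eq:amp}
Q_{r,N}(z)\equiv\begin{cases}1&\text{if }z\in\pi R,\\0&\text{otherwise}\end{cases}\pmod{\pi^N}.
\end{equation}
Let $\omega$ be a primitive complex $\ell$-th root of unity. Elements of $\bQ(\omega)$ are stored in the basis $1,\omega,\dots,\omega^{\ell-2}$.

\begin{lemma}\label{lem:res}
Let $(R,\pi,r)$ be $(\bZ_{(p)},p,p)$ or $(\bZ_{(\ell)}[\omega],\omega-1,\ell)$. Let $\Omega$ be a finite set, $w:\Omega\to\bQ_{\geq0}$ and $Z:\Omega\to R$. Suppose we know positive integers $M,N$ such that $Mw$ is integer valued and $M\sum_\Omega w<2^N$. From the moments $\sum_\Omega wZ^t$, $0\leq t\leq2r^2N$, one can compute in polynomial time the total weight of the points with $Z\equiv c\pmod\pi$, for each $c\in\{0,\dots,r-1\}$.
\end{lemma}

\begin{proof}
Let $S$ be $M$ times the required weight, so $S$ is an integer in $[0,2^N)$. The moments give $A=\sum_\Omega Mw\,Q_{r,rN}(Z-c)$. By \eqref{eq:amp}, $A-S\in\pi^{rN}R$. In both cases $\pi^r\in rR$, so $A-S\in r^NR$. The coefficient of $1$ in $A$ is therefore congruent to $S$ modulo $r^N$, and this determines $S$.
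\end{proof}

To prove Theorem \ref{th:index}, apply the first case of the lemma with $\Omega=V^k$, $w=\alpha h$ and $Z=Y$. The moments are the values $f(hY^t)$. A common denominator $M$ of polynomial bit length is obtained from $\cA$, $\cB$ and the quantum graph for $h$. Each $Y(\phi)$ is zero or a $p$-unit. Its residue modulo $p$ thus tells whether it is zero, and otherwise determines $\ind Y(\phi)$. \qed

\subsection{The teacher as a counting oracle -- proof of Theorem \ref{th:count}}

We first use the anchor to single out two vertices. We then pass from linear to quadratic expressions over $\bF_\ell$, and finally encode the formula.

Fix $(v,v')\in\cO$ and let $B=\{z:W(v,z)>0\}$. By Lemma \ref{lem:walk}(iii), $v,v'\in B$ and $W$ is positive on $B\times B$. Each $\mu_m(z)=\alpha(z)u_m(z)/U_m$ is a probability distribution with support $B$ and values in $\bZ_{(\ell)}$. Write $x\sim y$ for $\rho(x,y)=1$. This is an equivalence relation on $B$, and $v\not\sim v'$.

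\begin{lemma}\label{lem:anchor}
$\sum_mc_m\mu_m(z)\mu_m(z')$ is a probability distribution on $B^2$ with values in $\bZ_{(\ell)}$. On its support, either $z\sim v$ and $z'\sim v'$, or $z\sim v'$ and $z'\sim v$.
\end{lemma}

\begin{proof}
By the choice of $\gamma_m$, the sum $\sum_m\gamma_mu_m(z)u_m(z')$ equals $1$ if
\[
\bigl(W(v,z)W(v,z'),\ W(v',z)W(v',z'),\ W(z,z)W(z',z')\bigr)=s_*,
\]
and $0$ otherwise. The pair $(v,v')$ satisfies this equation. Hence $\sum_m\gamma_mU_m^2$, which is the mass of its solutions, is positive. The function in the lemma is $\alpha(z)\alpha(z')$ restricted to the solutions and normalized. Its values lie in $\bZ_{(\ell)}$ since the $c_m$ do.

For a solution, substitution gives
\[
\rho(v,z)\rho(v,z')=\rho_*=\rho(v',z)\rho(v',z').
\]
Each factor is either $1$ or at most $\rho_*$, and $\rho_*^2<\rho_*$. So each of the two products has a factor $1$. As $v\not\sim v'$, the claim follows.
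\end{proof}

On $B$, put $a(x,y)=\ind W(x,y)$ and
\[
g(x)=a(x,v)-a(x,v')-a(v,v)+a(v,v').
\]
Then $g(v)=0$ and $g(v')=\ind\rho_*=1$. Let $\nu$ be the distribution of $g(x)$ when $x$ has distribution $\mu_{(1,1,1)}$. We have $\nu(0),\nu(1)>0$, and the support of $\nu$ has at most $q<\ell$ elements.

The distribution $\nu$ is the same for all $(v,v')\in\cO$. Indeed, since $J\geq|\cW|$, the numbers $U_m$ determine through a Vandermonde system the mass of the vertices $z$ with any given value of $(W(v,z),W(v',z),W(z,z))$ in $\cW^3$.

Now choose $(v,v')\in\cO$ with probability proportional to $\alpha(v)\alpha(v')$. Given this pair, choose further vertices independently, each from a prescribed $\mu_m$. The joint distribution is $\alpha(\phi)h(\phi)$, where $h$ is a known constant times the indicator of $\cO$ times one factor $u_m$ per further vertex. So $h$ is available and has polynomial size. An $\bF_\ell$-linear combination of terms $a(\phi_i,\phi_j)$ equals $\ind Y(\phi)$ for a product $Y$ with exponents below $\ell$. Theorem \ref{th:index} therefore gives:
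\begin{quote}
$(*)$ In any such experiment, the learner can compute in polynomial time the distribution of any linear combination $\Lambda$ of terms $a(\phi_i,\phi_j)$, and hence $\bE\,\omega^\Lambda$.
\end{quote}
In particular, it can compute $\nu$.

\begin{lemma}\label{lem:quad}
Let $P\in\bF_\ell[X_1,\dots,X_n]$ have degree at most $2$, and let $\xi_1,\dots,\xi_n$ be independent with distribution $\nu$. The learner can compute the distribution of $P(\xi)$ in time polynomial in $\|H\|$ and $n$.
\end{lemma}

\begin{proof}
Choose $(v,v')$ as above and $x_1,\dots,x_n$ from $\mu_{(1,1,1)}$. Since $\nu$ does not depend on $(v,v')$, we may take $\xi_i=g(x_i)$. Put $x_0=v'$. For an affine form $L=l_0+\sum_{i\geq1}l_iX_i$ and $z\in B$, let
\[
\Lambda_L(z)=\sum_{i=0}^nl_i\bigl(a(x_i,z)-a(v,z)\bigr),\qquad \delta_L(z,z')=\Lambda_L(z)-\Lambda_L(z').
\]
The ratio $W(x_i,z)/W(v,z)$ depends only on the $\sim$-class of $z$, and hence so does $\Lambda_L(z)$. Also $\delta_L(v,v')=\sum_{i=0}^nl_ig(x_i)=L(\xi)$. Lemma \ref{lem:anchor} now yields, in $\bF_\ell$,
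\begin{equation}\label{eq:square}
\sum_mc_m\sum_{z,z'\in B}\mu_m(z)\mu_m(z')\,\delta_L(z,z')^2=L(\xi)^2 .
\end{equation}

Work in $R=\bZ_{(\ell)}[\omega]$ with $\pi=\omega-1$, and define
\[
G_{m,L}=\sum_{z,z'\in B}\mu_m(z)\mu_m(z')\,\omega^{\delta_L(z,z')}.
\]
For an integer $\delta$ we have $\omega^\delta+\omega^{-\delta}-2=\omega^{-\delta}(\omega^\delta-1)^2\equiv\delta^2\pi^2\pmod{\pi^3}$. Averaging over the exchange of $z$ and $z'$ gives
\begin{equation}\label{eq:second}
G_{m,L}\equiv1+\frac{\pi^2}{2}\sum_{z,z'\in B}\mu_m(z)\mu_m(z')\,\delta_L(z,z')^2\pmod{\pi^3}.
\end{equation}

Using $4XX'=(X+X')^2-(X-X')^2$, write $P=\sum_j\lambda_jL_j^2$ with $O(n^2)$ affine forms $L_j$. Let $e_{jm}\in\{0,\dots,\ell-1\}$ represent $2\lambda_jc_m$, and put $G=\prod_{j,m}G_{m,L_j}^{e_{jm}}$. By \eqref{eq:square} and \eqref{eq:second},
\[
Z=(G-1)/\pi^2\in R\qquad\text{and}\qquad Z\equiv P(\xi)\pmod\pi .
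\]

Each moment $\bE\,G^t$ is an expectation of the form $(*)$: give every factor $G_{m,L}$ of $G^t$ its own two new vertices $z,z'$, drawn from $\mu_m$. So the learner can compute $\bE\,G^t$, and from these $\bE\,Z^t$, in time polynomial in $\|H\|$, $n$ and $t$. The probabilities of the tuples $(v,v',x_1,\dots,x_n)$ have a known common denominator of polynomial bit length. The second case of Lemma \ref{lem:res} gives the distribution of $Z$ modulo $\pi$.
\end{proof}

\begin{lemma}\label{lem:ineq}
Given affine forms $L_1,\dots,L_s$ over $\bF_\ell$, the learner can compute in polynomial time the probability that $L_j(\xi)\neq0$ for all $j$.
\end{lemma}

\begin{proof}
Let $\hat\nu(\lambda)=\sum_c\nu(c)\omega^{\lambda c}$, and let $\lambda\neq0$. Then $|\hat\nu(\lambda)|<1$, because $\nu(0),\nu(1)>0$. Also $\hat\nu(\lambda)\neq0$, because $\nu$ is rational and not uniform, and $\omega^\lambda$ has minimal polynomial $1+X+\dots+X^{\ell-1}$. The norm $\kappa=\prod_{\lambda\neq0}\hat\nu(\lambda)$ is rational, and pairing complex conjugates shows $0<\kappa<1$.

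The product $\prod_{\lambda\neq0}\hat\nu(\lambda c)$ equals $1$ for $c=0$ and $\kappa$ for all other $c\in\bF_\ell$. Let $N(\xi)$ be the number of $j$ with $L_j(\xi)\neq0$. With new independent variables $\eta_{ij\lambda}$ of distribution $\nu$, put
\[
P_t=\sum_{i=1}^t\sum_{j=1}^s\sum_{\lambda\neq0}\lambda\,L_j(\xi)\,\eta_{ij\lambda}.
\]
Averaging over $\eta$ first gives $\bE\,\omega^{P_t}=\bE\,\kappa^{tN(\xi)}$. Lemma \ref{lem:quad} computes this for $t=0,\dots,s$. A Vandermonde system with nodes $1,\kappa,\dots,\kappa^s$ then gives $\Pr[N(\xi)=s]$.
\end{proof}

Given a 3-CNF formula in $n$ variables, take a variable $\xi_y$ for each of the $2n$ literals $y$. Require the following forms to be nonzero:
\begin{enumerate}[(i)]
\item $\xi_y-c$, for each literal $y$ and each $c\in\bF_\ell\setminus\{0,1\}$;
\item $\xi_y-\xi_{\neg y}$, for each variable $y$;
\item the sum of $\xi_y$ over the literals of a clause, for each clause.
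\end{enumerate}
As $\ell>3$, the solutions correspond exactly to the satisfying assignments. Each has the known positive probability $(\nu(0)\nu(1))^n$. Lemma \ref{lem:ineq} gives their number, which proves Theorem \ref{th:count}. \qed

\subsection{Tests separate candidates -- proof of Theorem \ref{th:tests}}

We recover the vertex weights by repeating vertices and interpolating. Related arguments appear in \cite{CG,GKP}. Call a bijection between two components a \emph{matching} if it preserves $\beta$ and all $W_n$, $n\in I$. The isomorphisms are exactly the matchings which preserve $\alpha$.

Let $C$ be a nontrivial component, and let $\iota\in C^k$ list every vertex of $C$ at least once. If $C$ is bipartite, we require $\iota$ to list one side before the other. By Lemma \ref{lem:walk}(iii), the triples with $W_n(\iota_i,\iota_j)>0$ form a frame. It is split if $C$ is bipartite and full otherwise. The \emph{pattern of $\iota$} means its pattern on this frame.

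\begin{lemma}\label{lem:match}
Let $C,C'$ be nontrivial components of twin-free weighted graphs on $q$ vertices with nonnegative real weights. Assume $|C'|\leq|C|$, and that $C'$ is bipartite if $C$ is. With $\iota$ as above, the tuples in $(C')^k$ having the pattern of $\iota$ are exactly the tuples $\theta\circ\iota$ for matchings $\theta:C\to C'$.
\end{lemma}

\begin{proof}
Clearly $\theta\circ\iota$ has the pattern of $\iota$. Conversely, let $\phi$ have this pattern. Then $W'_n(\phi_i,\phi_j)=W_n(\iota_i,\iota_j)$ for all $i,j$ and all $n\in I$, since outside a split frame both sides vanish by bipartiteness. By Lemma \ref{lem:walk}(ii), $\beta'(\phi_i,\phi_j)=\beta(\iota_i,\iota_j)$.

If $\phi_i=\phi_j$, then $\iota_i$ and $\iota_j$ have equal rows, so $\iota_i=\iota_j$. Thus $\phi_i\mapsto\iota_i$ maps a subset of $C'$ onto $C$. As $|C'|\leq|C|$, it is a bijection from $C'$ to $C$. Its inverse is the required matching.
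\end{proof}

Let $H',H''$ be non-isomorphic candidates. We claim that
\begin{equation}\label{eq:differ}
w_{H'}(\cE,\tau)\not\equiv w_{H''}(\cE,\tau)\pmod\ell
\end{equation}
for some frame $\cE$ with $k\leq q^2$ and some $\tau$.

Both sides are sums over components. We cancel isomorphic components in pairs until no isomorphism type occurs on both sides. Some nontrivial component remains, because the two candidates have equally many vertices, equal total weight, and at most one trivial component each. If a non-bipartite component remains, let $C$ be a largest such component. Otherwise let $C$ be a largest remaining component. By symmetry, assume $C$ belongs to $H'$.

For $r\in[q]^C$, let $\iota_r$ list each $x\in C$ exactly $r_x$ times. Its length is at most $q^2$. Bipartite components contain no tuple with a pattern on a full frame. So Lemma \ref{lem:match} applies to every remaining component which can contribute to the pattern of $\iota_r$. On either side, the remaining mass of this pattern is
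\[
\sum_\theta\prod_{x\in C}\alpha(\theta x)^{r_x},
\]
where $\theta$ runs over the matchings from $C$ to the remaining components on that side, and $\alpha$ denotes vertex weights in the respective candidate.

The at most $q$ elements of $\cA$ are distinct and nonzero modulo $\ell$. For each $x\in C$ there is therefore a polynomial in the span of $X,\dots,X^q$ over $\bF_\ell$ which is $1$ at $\alpha(x)$ and $0$ on the rest of $\cA$. Multiplying these polynomials gives a linear combination of the displayed masses which counts, modulo $\ell$, the matchings preserving $\alpha$.

For $H''$ this count is $0$. For $H'$ it is $t\,|\mathrm{Aut}(C)|$, where $1\leq t\leq q$ is the number of remaining copies of $C$. Since $|\mathrm{Aut}(C)|$ divides $q!$ and $\ell>q$, this is nonzero modulo $\ell$. The claim \eqref{eq:differ} follows.

For this frame, $|\cE||\cW|\leq d<\ell$. Let $0\leq j_e<|\cW|$ for all $e\in\cE$. The coefficient of $\prod_eX_e^{j_e}$ in $T_{H',\cE}$ is a multinomial coefficient, nonzero modulo $\ell$, times
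\[
\sum_\tau w_{H'}(\cE,\tau)\prod_e(\ind\tau_e)^{j_e}.
\]
As $\ind$ is injective on $\cW$, these sums arise from the masses by a tensor power of an invertible Vandermonde matrix. Hence $T_{H',\cE}\neq T_{H'',\cE}$. The two polynomials agree at a random point with probability at most $d/\ell<1/2$. \qed

\subsection{Complexity analysis -- proof of Theorem \ref{th:main}}\label{sec:complexity}

Flat targets were settled in Section \ref{sec:alg}. For the other nonnegative targets, Theorem \ref{th:count} lets the learner evaluate any fixed $\mathsf{GapP}$ function in time polynomial in $\|H\|$ and the input length.

Following Toda, \cite{Toda}, it can then solve counting problems of the following form. Let $\Omega\subseteq\{0,1\}^n$ be recognizable in polynomial time. Let $g_1,\dots,g_s$ be polynomially many functions, uniformly in $\mathsf{GapP}$. By \eqref{eq:amp}, the number of $y\in\Omega$ with $g_i(y)\equiv0\pmod\ell$ for all $i$ is the residue modulo $\ell^{n+1}$ of
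\[
\sum_{y\in\Omega}\ \prod_{i=1}^sQ_{\ell,n+1}(g_i(y)).
\]
With $\ell$ given in unary, this is a $\mathsf{GapP}$ function.

For an explicitly given candidate $H'$, a value of $T_{H',\cE}$ is a sum over $\phi\in[q]^k$ of terms computable in polynomial time. So the learner can count candidates, or pairs of candidates together with tests, subject to polynomially many equations between outcomes.

\paragraph*{Selecting the tests}
Suppose some tests have been selected. The number of ordered pairs of candidates which agree on them is $N_0+N_1$, where $N_0$ counts all isomorphic pairs and $N_1$ counts the non-isomorphic pairs not yet separated. By Theorem \ref{th:tests}, adding a random test leaves at most $N_0+N_1/2$ agreeing pairs on average.

The learner fixes the coordinates of the next test one at a time. For each of the $\ell$ values of the current coordinate, it counts the triples consisting of a completion of the test and two candidates which agree on this completion and on the earlier tests. It keeps a value with the smallest count. The conditional average never increases, so the resulting test at least halves $N_1$. Initially $N_1\leq4^{n_0}$, so $N_1=0$ after $2n_0+1$ tests.

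\paragraph*{Finding the hypothesis}
To evaluate $T_{H,\cE}$ at a point, represent its coordinates by integers $m_e\in[\ell]$. Apply Theorem \ref{th:index} with $h=1$ and $Y=\prod_{(i,j,n)\in\cE}W_n(\phi_i,\phi_j)^{m_{ijn}}$. Here $Y(\phi)\neq0$ exactly when $\phi$ has a pattern $\tau$, and then $\ind Y(\phi)=\sum_em_e\ind\tau_e$. Summing $(1+c)^d$ against the computed masses gives the value.

The learner now fixes the $n_0$ bits of a candidate one at a time, keeping positive the number of candidates with this prefix and with the outcomes of $H$. The result is isomorphic to $H$, because the tests separate all non-isomorphic candidates.

\paragraph*{Running time}
Lemma \ref{lem:idem} is used with $k\leq3$, and its applications are nested to constant depth. The search makes polynomially many calls to Theorem \ref{th:count}. Each of these makes polynomially many calls to Theorem \ref{th:index}, and each of those makes polynomially many value queries on simple graphs of polynomial size. The bit length of $f(G)$ is polynomial in $\|H\|$ and the size of $G$. The total time is thus polynomial in $\|H\|$.

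\paragraph*{Negative weights}
Let $H^{(2)}$ be $H$ with every edge weight squared. Then $\Hom(G,H^{(2)})$ is the value of $f$ on $G$ with all edges doubled. If $H$ has no opposite weights, squaring is injective on $\cB$, so $H^{(2)}$ is twin-free. The learner finds $\cB$ by Lemma \ref{lem:weights}, learns $H^{(2)}$ as above, and replaces each edge weight by its unique square root in $\cB$. This completes the proof of Theorem \ref{th:main}. \qed

\subsection{Real weights -- proof of Theorem \ref{th:real}}

First let $\beta\geq0$. The learner applies Lemma \ref{lem:weights}, after which we may assume $b\leq q$. Consider all frames $\cE$ on $[k]$ with $k\leq q^2+b+1$, and all ways of placing $b+1$ labels on distinct elements of $[k]$. There are $(q+1)^{O(b)}$ such choices. Let $N$ be the least power of two exceeding $2q^2|\cW|\max|\cE|$.

For each choice, draw $m\in[N]^{\cE}$ uniformly. Build a labeled graph $F$ from the vertex set $[k]$ by adding, for each $e=(i,j,n)\in\cE$, exactly $m_e$ new paths of length $n$ from $i$ to $j$ (cycles if $i=j$). Then, for $v\in V^b$ and $x\in V$,
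\[
F(v,x)=\sum_{\tau\in\cW^{\cE}}w_{v,x}(\tau)\prod_e\tau_e^{m_e}.
\]
Here $w_{v,x}(\tau)$ is the sum, over the tuples with pattern $\tau$ and with $(v,x)$ at the labeled positions, of the product of the vertex weights at the unlabeled positions. Let $h$ be the list of all these $F$.

Fix a base $v\in C^b$ of each nontrivial component $C$, and let $x\neq x'$ be in $C$. For $r\in[q]^C$, let $\iota_r$ have $(v,x)$ at the labeled positions, and each $y\in C$ at $r_y$ unlabeled positions. Order the positions by sides if $C$ is bipartite, and let $\tau_r$ be the pattern of $\iota_r$. By Lemma \ref{lem:match}, for every $z\in C$,
\[
w_{v,z}(\tau_r)=\sum_{\theta:\ \theta v=v,\ \theta x=z}\ \prod_{y\in C}\alpha(\theta y)^{r_y},
\]
where $\theta$ runs over matchings of $C$ with itself. Interpolating as before, now over $\bR$, we see that one linear combination of these numbers counts the automorphisms which fix $v$ and send $x$ to $z$. This count is $1$ for $z=x$ and $0$ for $z=x'$. Hence $w_{v,x}\neq w_{v,x'}$ for one of our choices of frame and labels.

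By Rolle's theorem, a function $t\mapsto\sum_{s\in\cW}c_ss^t$ whose coefficients are not all zero has fewer than $|\cW|$ real zeros. Induction on the number of coordinates, as for polynomials, shows that for this choice
\[
\Pr[F(v,x)=F(v,x')]\leq|\cE||\cW|/N\leq1/(2q^2).
\]
There are at most $q^2$ pairs $x,x'$ in all. So with probability at least $1/2$ all the chosen bases are resolving for $h$, and Lemma \ref{lem:read} returns $H$. If that lemma reports failure, the learner draws $h$ again. The expected time is $(q+1)^{O(b)}$.

For general $\beta$, the graph $H^{(2)}$ has the same twins, components and automorphisms as $|H|$. Construct $h$ and the same-component indicator for $H^{(2)}$. Doubling all edges makes these functions available for $H$, and Lemma \ref{lem:read} applies to $H$ itself. \qed

\section{Conclusion and future work}\label{sec:conc}

We have shown that symmetry is no obstacle to learning partition functions with rational weights of which no two are opposite, and that value queries suffice.

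Two cases remain open. The first is that of arbitrary opposite weights. The map $\ind$ does not see signs, and targets such as Hadamard matrices give further tractable partition functions, \cite{GGJT}, for which the teacher cannot be expected to serve as a counting oracle. The second is that of real weights with unbounded base size in the unit cost model. There, reduction modulo a prime is not available, and we do not know whether time polynomial in $q$ can be achieved.

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:idem}}
Let $F_1,\dots,F_t$ be the labeled graphs occurring in $h$. It suffices to treat $(F_1,\dots,F_t)$, whose level sets refine those of $h$. The form $\langle g,g'\rangle=f(gg')$ is positive definite on the functions on $V^k$. So Gram matrices, obtained by value queries, decide linear independence of available functions.

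Start a list with the edgeless graph on $k$ labeled vertices, which defines the constant $1$. Whenever a member of the list times some $F_i$ is independent of the list, append this product. The process ends with at most $q^k$ graphs, each a product of fewer than $q^k$ of the $F_i$. They form a basis of the unital algebra generated by the $F_i$. This algebra consists of all functions constant on the joint level sets.

The Gram matrix and further value queries give the matrix of multiplication by each $F_i$. Its eigenvalues are the values of $F_i$. They are found by the root instruction or, in the Turing model, as the rational roots of a rational polynomial. Lagrange interpolation expresses the indicator of each level set of $F_i$ in the basis. Multiply these indicators successively for $i=1,\dots,t$, discarding zero products. At most $q^k$ products survive each stage, and the last stage gives the joint level sets. Applying $f$ gives their masses.

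In the Turing model, the coordinates of each indicator are the unique solution of a linear system whose matrix consists of values of the basis graphs and whose right side is a $0/1$ vector. So all bit lengths stay polynomial. \qed

\subsection{Proof of Lemma \ref{lem:walk}}
The matrix $S=D^{1/2}\beta D^{1/2}$ is symmetric, and $W_n=D^{-1/2}S^nD^{-1/2}$. This gives (i).

Some polynomial in the span of $X^n,\dots,X^{n+q-1}$ agrees with $X$ at all nonzero eigenvalues of $S$. It also does so at $0$. This gives the first part of (ii). The second part follows by applying the first to the disjoint union, as $|I|=2q$.

For (iii), a shortest walk of positive length and prescribed parity has length at most $2q$, as one sees in the bipartite double cover. Going back and forth along an edge extends it to length $n$. \qed

\subsection{Proof of Lemma \ref{lem:weights}}
By Lemma \ref{lem:walk}(i), the available function $W_4(x,x)-2W_4(x,y)+W_4(y,y)$ vanishes exactly when rows $x$ and $y$ of $\beta$ are equal, that is, when $x=y$. So Lemma \ref{lem:idem} makes the indicator of $x=y$ available. Summing out $y$ gives the function $\alpha(x)$. A second application gives $\cA$ and $q=f(1/\alpha)$.

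By Lemma \ref{lem:walk}(ii), $\beta=W_1$ lies in the span of $W_3,\dots,W_{q+2}$. The normal equations for its coefficients are known, because $\langle W_n,W_{n'}\rangle$ is the value of $f$ on the cycle of length $n+n'$. Any solution makes $\beta$ available. The remaining claims follow from Lemma \ref{lem:idem} and Lemma \ref{lem:walk}(iii). \qed

\subsection{Proof of Lemma \ref{lem:read}}
For $x,y\in C(v)$, let $\Theta(v,x,y)$ record $h(v,x)$, $h(v,y)$, $\alpha(x)$, $\beta(x,y)$, and whether $x=y$. The \emph{type} of $v$ is the set of all records $\Theta(v,x,y)$ with $x,y\in C(v)$.

For each record $t$, Lemmas \ref{lem:idem} and \ref{lem:weights} make available the indicator of ``$x,y\in C(v)$ and $\Theta(v,x,y)=t$''. Summing out $x$ and $y$ gives a function of $v$ which is positive exactly when $t$ belongs to the type of $v$. A second application of Lemma \ref{lem:idem} lists the types and makes their indicators available.

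The type $T$ of $v$ shows whether $v$ is resolving. If it is, $T$ is a complete table of the weights of $C(v)$, with each vertex $x$ named by $h(v,x)$. Call this weighted graph $C_T$, and let $X_T$ be the union of the components $C(v)$ over all $v$ of type $T$. Types are invariant under automorphisms, and any two isomorphic components are exchanged by an automorphism. So $X_T$ is the union of all components isomorphic to $C_T$. In particular, any two of the sets $X_T$ are equal or disjoint.

Summing out $v$ from the indicator of ``$v$ has type $T$ and $x\in C(v)$'' gives an available function with support $X_T$. A third application of Lemma \ref{lem:idem}, to all these functions together, shows which $X_T$ coincide, whether they cover $V$, and what their masses are. The number of copies of $C_T$ is the mass of $X_T$ divided by the total vertex weight of $C_T$. \qed

\subsection{Proof of Lemma \ref{lem:primes}}
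The count resembles the one used in \cite{AKS}. Let $\sigma$ be the total bit length of $\cS$ and $\cN$. Consider the primes $p\leq x$ of Theorem \ref{th:fouvry}, and write $p=k\ell+1$ with $\ell>p^{2/3}$ prime. Then $k<x^{1/3}$. Let $\ind$ be a discrete logarithm modulo $p$, reduced modulo $\ell$. We count the unsuitable $p$.
\begin{enumerate}[(i)]
\item At most $\sigma$ primes $p$ divide a numerator or denominator in $\cS$.
\item At most $2d+\sigma$ primes $\ell$ are at most $2d$ or divide a numerator or denominator in $\cN$. Each excludes at most $x^{1/3}$ primes $p$.
\item For distinct $p$-units $s=a/b$ and $s'=a'/b'$ in $\cS$, we have $\ind s=\ind s'$ exactly when $p$ divides $(ab')^k-(a'b)^k$. This integer is nonzero, since $s,s'>0$, and it has at most $k\sigma$ prime factors. Over all pairs and all $k<x^{1/3}$, this excludes at most $\sigma^3x^{2/3}$ primes.
\end{enumerate}
For some $x$ polynomial in $d+\sigma$, the total is below $cx/\log x$. The learner finds a suitable pair by trying $p=2,3,5,\dots$ in turn, and tabulates $\ind$. \qed

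\end{document}
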